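# Privileged Conformal Prediction Without Knowing the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the calibration of prediction sets when some samples are corrupted and the corruptions are explained by privileged information that is missing at test time. Privileged conformal prediction (PCP), due to Feldman and Romano, is valid in this setting when the corruption probabilities are known exactly. We show that it is enough to know how they are ordered. Our method sorts the samples by their risk of corruption, fills each corrupted score with the preceding clean one, and shifts the conformal rank by the number of corrupted samples at the head of the list. It attains the nominal coverage at every sample size, with no weights, no tuning parameter and no overlap condition. Under overlap, its excess coverage is $O(1/n)$. For every corruption mechanism consistent with the ordering, its threshold is minimax optimal up to a factor depending only on the nominal level, even among methods that know the true weights. We also bound the effect of an incorrect ordering.

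## 1 Introduction

### 1.1 Motivation

Labels are often missing or wrong for reasons that are recorded during data collection but unavailable after deployment, such as a physician's impression of a patient. Feldman and Romano [1] showed that such *privileged information* (PI) can restore the validity of conformal prediction. Their theorem requires the exact probability that each sample is corrupted.

Outside designed experiments, this probability is rarely known. Its direction often is: sicker patients are more likely to be treated, and less experienced annotators are more likely to err. We prove that such knowledge alone yields the guarantee of [1].

### 1.2 Problem setup

Let $D_i=(X_i(0),Y_i(0),Z_i)$ collect the clean features, clean response and PI of sample $i$. Samples $1,\dots,n$ are used for calibration. For these we observe $Z_i$, a corruption indicator $M_i\in\{0,1\}$, and $(X_i(M_i),Y_i(M_i))$. The pair $(X_i(1),Y_i(1))$ is arbitrary. At test time we observe only $X^{\rm test}=X_{n+1}(0)$, and we seek a set for $Y^{\rm test}=Y_{n+1}(0)$ with

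$$\mathbb P\big(Y^{\rm test}\in C(X^{\rm test})\big)\ge 1-\alpha,\qquad \alpha\in(0,1). \tag{1}$$

We are given a real-valued score function $\mathcal S(x,y)$ and a real-valued *risk index* $g(z)$. Both may be fitted on separate training data, on which we condition. We use two assumptions.

**(A1) Sampling.** $D_1,\dots,D_{n+1}$ are exchangeable. Given them, $M_1,\dots,M_n$ are independent, and $M_i=0$ with probability $\pi(D_i)$.

**(A2) Ranking.** $\pi(D)=h(g(Z))$ for some **unknown** non-increasing function $h$ with values in $[0,1]$.

All i.i.d. data satisfy (A1). The function $h$ may be discontinuous and may vanish. Inside probabilities and expectations we write $\pi$ for $\pi(D)$.

**Example 1 (Known weights).** In [1], $(X(0),Y(0))\perp M\mid Z$, and the weight $w(z)=\mathbb P(M=0)/\mathbb P(M=0\mid Z=z)$ is known. Then (A2) holds with $g=w$.

**Example 2 (Distorted weights).** Suppose we only have $\tilde w=\varphi(w)$, where $\varphi$ is unknown and strictly increasing. Then (A2) holds with $g=\tilde w$. This covers shifts and powers of the weights, and single-index models with a known index and an unknown monotone link.

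*Remark.* The theorem in [1] is worded with exchangeability and conditional independence for a single sample. A joint condition such as (A1) is implicit in its proof, and some such condition is necessary. To see this, let $Z$ be constant and the scores i.i.d. uniform. Let one fair coin decide whether all scores above $1/2$, or all scores below $1/2$, are corrupted. Each $M_i$ is then independent of its own score, yet the limiting coverage of PCP is at most $3/4$.

### 1.3 Our contribution

We propose *ranked privileged conformal prediction* (R-PCP) and prove the following.

1. **Validity from the ranking alone.** R-PCP satisfies (1) under (A1) and (A2) (Theorem 1). By Example 1, this includes the setting of the main theorem of [1]. Its rank correction cannot be lowered (Proposition 1).
2. **Tightness.** Its coverage exceeds $1-\alpha$ by at most $12/((n+1)p)$ when $\pi\ge p$. A corresponding bound holds without overlap (Theorem 2).
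3. **Optimality.** Knowing the weights would improve the minimax accuracy of the threshold by at most a factor depending only on $\alpha$ (Theorem 3).
4. **Robustness.** The guarantees degrade in a controlled way when the ranking is wrong or conditional independence fails (Theorem 4).

To our knowledge, this is the first informative method to attain (1), with no remainder term, under an arbitrary unknown monotone corruption probability.

## 2 Background and related work

### 2.1 Conformal prediction

Write $S_i=\mathcal S(X_i(0),Y_i(0))$ and $\ell=\lceil(1-\alpha)(n+1)\rceil$. Split conformal prediction [3] returns $\{y:\mathcal S(x,y)\le Q\}$, where $Q$ is the $\ell$-th smallest of $S_1,\dots,S_n$. Throughout, an order statistic of rank above $n$ equals $+\infty$. In our setting, $S_i$ is available only when $M_i=0$.

### 2.2 Weighted and privileged conformal prediction

Weighted conformal prediction [4] reweights the clean scores by $w(Z_i)$, but it also needs the unavailable $w(Z_{n+1})$. PCP substitutes the $1-\beta$ conformal quantile of the calibration weights, and compensates by running at level $1-\alpha+\beta$, for a chosen $\beta\in(0,\alpha)$. Theorem 1 of [1] gives (1) for this procedure when $w$ is known and $P_Z\ll P_{Z\mid M=0}$.

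PCP has two limitations. First, it pays for $\beta$: even without corruptions, its coverage is at least $1-\alpha+\beta$. Second, correctly ordered weights do not make it valid. Take two equally likely groups with $\pi=1$ and $\pi=p<1/2$, where every score in the second group exceeds every score in the first. Give them weights $1$ and $2$. If $2p/(1+2p)<\alpha-\beta$, the threshold eventually falls in the first group, so the limiting coverage is at most $1/2$.

### 2.3 Additional related work

The closest work is that of Feldman, Bates and Romano [2]. They show that PCP tolerates inaccurate weights under conditions relating the errors to the weighted and unweighted thresholds. They also give an imputation method whose validity rests on a model for the label. We need neither type of condition.

Other guarantees with estimated weights lose an estimation-error term [5, 6]. Doubly robust methods have remainders involving a product of nuisance errors [7, 8], including when confounders are missing at test time [9]. If the unknown propensity is unrestricted, informative finite-sample guarantees are impossible in general [7]. Such guarantees have been obtained for finitely many groups [10], and for likelihood ratios lying between known bounds [11]. Isotonic constraints have been used for robust risk evaluation [12] and for calibrating inverse probability weights [13]. Calibration-conditional coverage under covariate shift is studied in [14, 15].

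Several of our ingredients are classical. The imputation step is the sequential hot deck of survey sampling [16]. Spacings and matching counts are known to act as inverse weights [17, 18]. Lemma 1 uses a monotone coupling in the spirit of Harris's inequality [19]. The lower bound uses Le Cam's method with truncated weights, as in off-policy evaluation [20]. What is new is the rank correction and its finite-sample analysis.

## 3 Proposed method

### 3.1 A naive approach: impute, then calibrate

Sort the calibration samples by decreasing $g(Z_i)$, breaking ties with independent uniform variables. Let $T$ be the number of corrupted samples before the first clean one, with $T=n$ if none is clean. Discard the score of that first clean sample. Then give each sample the last retained clean score at or before its position, or $+\infty$ if there is none. Call the results $\tilde S_1,\dots,\tilde S_n$. For instance,

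$$(\texttt{NA},\texttt{NA},4,\texttt{NA},7,\texttt{NA},\texttt{NA},2)\ \longmapsto\ (\infty,\infty,\infty,\infty,7,7,7,2),\qquad T=2.$$

Under (A2), a sample with clean probability $\pi_j$ is followed by samples that are at least as likely to be clean. When it is clean, its score is therefore used at most $1/\pi_j$ times on average. This suggests taking the $\ell$-th smallest imputed score as the threshold. That choice is invalid, as is any smaller correction than a shift by $T$.

**Proposition 1.** *Let $\psi$ map the non-negative integers to themselves, with $\psi(t)\le t$ for all $t$ and strict inequality for some $t$. The threshold given by the $(\ell+\psi(T))$-th smallest imputed score violates (1) for some $n$, some $\alpha$, and some distribution satisfying (A1) and (A2).*

The proof is in Appendix A.7.

### 3.2 Our main proposal: ranked privileged conformal prediction

A shift by exactly $T$ is enough.

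> **Algorithm 1: R-PCP**
>
> **Input:** calibration data, score $\mathcal S$, risk index $g$, level $\alpha$, test point $x$.
>
> **Process:**
> 1. Sort the samples by decreasing $g(Z_i)$.
> 2. Compute $T$ and $\tilde S_1,\dots,\tilde S_n$ as in Section 3.1.
> 3. Let $\hat Q$ be the $(\ell+T)$-th smallest of $\tilde S_1,\dots,\tilde S_n$.
>
> **Output:** $\hat C(x)=\{y:\mathcal S(x,y)\le\hat Q\}$.

Calibration takes $O(n\log n)$ time. It never uses the corrupted features or responses.

**Theorem 1.** *Under (A1) and (A2), for every $n\geq1$ and every $\alpha\in(0,1)$,*

$$\mathbb P\big(Y^{\rm test}\in\hat C(X^{\rm test})\big)\ge1-\alpha .$$

The proof is in Appendix A.3. The difficulty is that the implicit weights are random and are correlated with the threshold, so weighted exchangeability does not apply.

The argument has three parts. First, a coupling controls this correlation, provided the rank is shifted by an independent variable that dominates the run of corruptions following the test point. Second, $T$ dominates every such run, because the head of the list is its riskiest part. Discarding the first clean score lets us treat $T$ as independent. Third, the remaining terms telescope exactly.

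We next show that the method is not overly conservative. Define

$$\varepsilon_n=\inf_{0<p\le1}\Big\{\mathbb P(\pi<p)+\frac1{(n+1)p}\Big\}.$$

**Theorem 2.** *Under (A1) and (A2), if $S_1,\dots,S_{n+1}$ are almost surely distinct, then*

$$\mathbb P\big(Y^{\rm test}\in\hat C(X^{\rm test})\big)\le1-\alpha+12\,\varepsilon_n .$$

The proof is in Appendix A.5. The excess is $O(1/n)$ when $\pi$ is bounded away from zero. It is $O(n^{-\kappa/(1+\kappa)})$ when $\mathbb P(\pi<p)=O(p^\kappa)$. It tends to zero whenever $\pi>0$ almost surely, which is the absolute continuity condition of [1]. These rates require no tuning.

A term like $\mathbb P(\pi<p)$ cannot be avoided. Suppose a fraction $\zeta$ of the population has $\pi=0$ and missing responses. Sliding its scores from $+\infty$ to $-\infty$ leaves the calibration data unchanged, but raises the coverage of any threshold $Q$ by $\zeta\,\mathbb P(|Q|<\infty)$.

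### 3.3 The price of not knowing the weights

Good marginal coverage does not prevent a threshold from being noisy. For i.i.d. data, let $F$ be the distribution function of the clean score, with $F(+\infty)=1$. Then $F(\hat Q)$ is the coverage conditional on the calibration data. Let $r_n\in(0,1]$ be the unique solution of

$$r=\mathbb E\min\Big\{1,\frac1{nr\pi}\Big\},\qquad\text{where }1/0=\infty. \tag{2}$$

A unique solution exists because the right side is continuous, non-increasing, at most $1$, and tends to $1$ as $r\downarrow0$. Note that $r_n\le\sqrt{\mathbb E[1/\pi]/n}$.

**Theorem 3.** *Consider i.i.d. data.*

*(a) If (A2) holds and $F$ is continuous, then $\mathbb E|F(\hat Q)-(1-\alpha)|\le34\,r_n$.*

*(b) Fix any $P_Z$ and any function $\pi(z)$. Let $\mathcal S(x,y)=y$, and let corrupted responses be missing. There are two distributions with this $P_Z$ and $\pi$, both with continuous $F$, such that every possibly randomized threshold $Q$ computed from the calibration data satisfies*

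$$\mathbb E|F(Q)-(1-\alpha)|\ge\frac{\alpha(1-\alpha)}7\,r_n$$

*under at least one of them. This holds even if $Q$ uses knowledge of $P_Z$ and $\pi$.*

The proof is in Appendix A.6. The two bounds match for each corruption mechanism separately, including mechanisms with $\mathbb E[1/\pi]=\infty$.

### 3.4 Relaxing the ranking assumption

We now drop (A2) and allow $\pi$ to depend on all of $D$, including the response. For a function $h$, let

$$V(h)=\sup_{v_1<\dots<v_k}\ \sum_{i<k}\big(h(v_{i+1})-h(v_i)\big)_+$$

be its upward variation. This vanishes when $h$ is non-increasing.

**Theorem 4.** *Assume (A1).*

*(a) Let $\bar h$ be non-increasing with values in $[0,1]$, and suppose $\pi(D)\le\bar h(g(Z))$. For every $\Lambda\ge1$, with the convention $0/0=1$,*

$$\mathbb P\big(Y^{\rm test}\notin\hat C(X^{\rm test})\big)\le\Lambda\alpha+\mathbb E\Big(1-\Lambda\,\frac{\pi(D)}{\bar h(g(Z))}\Big)_+ .$$

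*(b) Suppose $\pi\ge p>0$ and the scores are almost surely distinct. For every measurable $h$,*

$$\Big|\mathbb P\big(Y^{\rm test}\in\hat C(X^{\rm test})\big)-(1-\alpha)\Big|\le\frac{12}{(n+1)p}+\frac{2V(h)}{(n+1)p^2}+\frac2p\,\mathbb E\big|\pi(D)-h(g(Z))\big| .$$

The two parts are proved in Appendices A.3 and A.5.

## 4 Applications

We spell out the guarantees for the three use cases of [1]. They are consequences of the theorems; we report no experiments.

**Causal inference.** Let $M$ be the treatment, and let $g(Z)$ be a severity index that drives it. If the treatment probability is any non-decreasing function of severity, Theorem 1 gives valid sets for the control outcome. Now suppose the ordering is right only up to a factor $\Lambda$, meaning that $\pi(d)\le\Lambda\pi(d')$ whenever $g(z)\ge g(z')$. Take $\bar h(v)=\sup\{\pi(d):g(z)\ge v\}$ in Theorem 4(a). Running R-PCP at level $\alpha/\Lambda$ then gives (1).

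**Missing response.** Let the PI be a scalar that explains the missingness, and take $g(z)=z$. Suppose $\pi(z)\ge p$ has bounded variation but is otherwise unknown and need not be monotone. Theorem 4(b) with $h=\pi$ gives a coverage error of $O(1/n)$, without estimating $\pi$.

**Noisy response.** Fit a classifier $\hat\pi(z)$ for the event $M=0$ on the training data, and take $g=-\hat\pi$. Under the conditions of Theorem 4(b), the coverage error is at most

$$\frac{12}{(n+1)p}+\frac2p\inf_{\varphi\text{ non-decreasing}}\mathbb E\big|\pi-\varphi(\hat\pi(Z))\big|.$$

The classifier is thus charged only for the error left after its best monotone recalibration.

## 5 Discussion and impact statement

For finite-sample coverage with corrupted data, the ordering of the weights can replace their values. The constants in Theorems 2–4 are not optimized. We do not claim that R-PCP gives smaller sets than a well-tuned PCP with true weights on every dataset, since copying from a single neighbor can cost a constant factor in variance. Whether averaging over several neighbors preserves Theorem 1 is open. The guarantee is marginal, so subgroups that are rarely observed cleanly may still be undercovered.

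## References

1. S. Feldman and Y. Romano. Robust conformal prediction using privileged information. arXiv:2406.05405, 2024.
2. S. Feldman, S. Bates and Y. Romano. Conformal prediction with corrupted labels: uncertain imputation and robust re-weighting. *ICLR*, 2026.
3. V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
4. R. Tibshirani, R. Barber, E. Candès and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.
5. L. Lei and E. Candès. Conformal inference of counterfactuals and individual treatment effects. *JRSS B*, 2021.
6. Y. Lee, E. Dobriban and E. Tchetgen Tchetgen. Propensity-sliced conformal prediction for conditional randomized trials and observational studies. arXiv:2403.04613.
7. Y. Yang, A. Kuchibhotla and E. Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. *JRSS B*, 2024.
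8. M. Paul, A. Kuchibhotla and E. Tchetgen Tchetgen. Multiply robust conformal risk control with coarsened data. arXiv:2508.15489.
9. K. Barnatchez, K. Josey, R. Nethery and G. Parmigiani. Debiased machine learning for conformal prediction of counterfactual outcomes under runtime confounding. arXiv:2604.03772.
10. A. Bhattacharyya and R. Barber. Group-weighted conformal prediction. arXiv:2401.17452.
11. Y. Jin, Z. Ren and E. Candès. Sensitivity analysis of individual treatment effects: a robust conformal inference approach. *PNAS*, 2023.
12. Y. Gui, R. Barber and C. Ma. Distributionally robust risk evaluation with an isotonic constraint. Preprint, 2024.
13. L. van der Laan, Z. Lin, M. Carone and A. Luedtke. Stabilized inverse probability weighting via isotonic calibration. arXiv:2411.06342.
14. M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.
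15. J. Wang and S. Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072.
16. R. Andridge and R. Little. A review of hot deck imputation for survey non-response. *International Statistical Review*, 2010.
17. A. Lewbel and S. Schennach. A simple ordered data estimator for inverse density weighted expectations. *Journal of Econometrics*, 2007.
18. Z. Lin, P. Ding and F. Han. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica*, 2023.
19. T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
20. C. Ma, B. Zhu, J. Jiao and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory*, 2022.

## Appendix A: Theoretical results

### A.1 Notation and reduction to a fixed list

Consider a list of positions $1,\dots,m$ with independent indicators $R_i\sim\mathrm{Bernoulli}(\pi_i)$, where $R_i=1$ means clean. Put $q_i=1-\pi_i$ for $i\le m$, and $q_i=0$ for $i>m$.

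The *donor* of position $k$ is the last clean position at or before $k$, or $0$ if there is none. For $0\le j\le m$, let $T_j$ be the length of the run of corrupted positions immediately after $j$. Write

$$u_j(t)=\mathbb P(T_j\ge t)=q_{j+1}\cdots q_{j+t},\qquad u_j(0)=1.$$

For $j\ge1$ we have $u_{j-1}(t+1)=(1-\pi_j)u_j(t)$. Therefore

$$\mathbb P(T_j=t)=\pi_ju_j(t)+\big[u_{j-1}(t+1)-u_j(t+1)\big]. \tag{3}$$

If $\pi_1\le\dots\le\pi_m$, the bracket is non-negative and $\sum_{t\ge0}u_j(t)\le1/\pi_j$.

Let $N=n+1$. Give the test sample its own tie-breaker, and sort all $N$ samples by decreasing $g$. Condition on the sorted list of the $D_i$, and denote its scores by $s_j$ and its clean probabilities by $\pi_j$. By exchangeability, the test position is uniform on $\{1,\dots,N\}$. By (A1), given that position, the other indicators are independent with probabilities $\pi_i$.

We may therefore draw independent $R_1,\dots,R_N$, and let $\hat Q^{(j)}$ be the threshold computed from the list with position $j$ deleted. The miscoverage conditional on the sorted list is

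$$\frac1N\sum_{j=1}^N\mathbb P\big(s_j>\hat Q^{(j)}\big). \tag{4}$$

### A.2 Lemma about imputed ranks

Fix a strict total order $\prec$ on $\{0,\dots,m\}$. For $j\ge1$, let $K_j$ be the number of positions whose donor is $\preceq j$ after $R_j$ is set to $1$. Thus $K_j$ does not depend on $R_j$.

**Lemma 1.** *For any $\pi_1,\dots,\pi_m$ and any integer $0\le x\le m$,*

$$\sum_{j=1}^m\sum_{t\ge0}\pi_ju_j(t)\,\mathbb P(K_j>x+t)\le m-x .$$

*If $0$ is the largest element of the order, the right side can be replaced by $\mathbb E(m-x-T_0)_+$.*

*Proof.* Rank the $m$ positions according to the order of their donors. If $R_j=1$, the $T_j+1$ positions with donor $j$ occupy the ranks $K_j-t$ for $0\le t\le T_j$. Hence

$$\sum_{j=1}^m\sum_{t\ge0}\mathbf 1\{R_j=1,\ T_j\ge t,\ K_j>x+t\} \tag{5}$$

counts the positions that have a non-zero donor and rank above $x$. This count is at most $m-x$. If $0$ is the largest element, the $T_0$ positions with donor $0$ take the top ranks, and the count equals $(m-x-T_0)_+$.

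Fix $j$ and $t\le m-j$; the terms with larger $t$ vanish. The event $\{R_j=1,T_j\ge t\}$ has probability $\pi_ju_j(t)$. Conditional on it, $K_j$ has the law of the variable obtained by overwriting $R_{j+1},\dots,R_{j+t}$ with zeros. Under this overwriting, each position either keeps its donor or acquires the donor $j$, so $K_j$ cannot decrease. The $(j,t)$ term of (5) therefore has expectation at least $\pi_ju_j(t)\,\mathbb P(K_j>x+t)$. ∎

### A.3 Proof of Theorem 1 and Theorem 4(a)

Theorem 1 is the case $\bar h=h$, $\Lambda=1$ of Theorem 4(a), which we now prove.

Work with the list of length $m=N$ from Appendix A.1. Let $\prec$ order the positions by increasing score, with ties broken arbitrarily and $0$ largest. Put $a=N-\ell$, so that $0\le a\le\alpha N$. Define

$$f_j(t)=\mathbb P(K_j>\ell+t).$$

This function is non-increasing and vanishes for $t\ge a$.

**Step 1: decoupling the shift.** Let $T^{(j)}$ be the value of $T$ in the list with $j$ deleted. We claim that

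$$\mathbb P\big(s_j>\hat Q^{(j)}\big)\le\mathbb E f_j\big(T^{(j)}\big). \tag{6}$$

If $T^{(j)}=n$, the threshold is infinite. So fix $t<n$, and let $A$ consist of the first $t+1$ positions other than $j$. The event $\{T^{(j)}=t\}$ depends only on the indicators in $A$.

Delete $A\cup\{j\}$ from the list. Let $H$ count the remaining positions whose donor in this shortened list is $\prec j$. Then $H$ is independent of $\{T^{(j)}=t\}$.

On that event, the last position of $A$ is the discarded clean sample. The finite imputed scores are then exactly those supplied by non-zero donors in the shortened list. Consequently, $s_j>\hat Q^{(j)}$ implies $H\ge\ell+t$.

Moreover, $H\le K_j-1$ for every value of $R$. Indeed, suppose $k$ is counted in $H$, with donor $i$. Then $i\ne0$, and all of $A$ lies before $i$. In the full list with $R_j=1$, the donor of $k$ is therefore $i$ or $j$, so $k$ is counted in $K_j$. Position $j$ itself is counted in $K_j$ and not in $H$. It follows that

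$$\mathbb P\big(s_j>\hat Q^{(j)},\,T^{(j)}=t\big)\le\mathbb P\big(T^{(j)}=t\big)\,\mathbb P(H\ge\ell+t)\le\mathbb P\big(T^{(j)}=t\big)f_j(t).$$

Summing over $t$ proves (6).

**Step 2: the leading run dominates.** Let $\bar\pi_j$ be the value of $\bar h(g(\cdot))$ at position $j$. Then $\bar\pi_1\le\dots\le\bar\pi_N$ and $\bar\pi_j\ge\pi_j$. Define $\bar q_j,\bar u_j,\bar T_j$ from these probabilities.

The $k$-th position other than $j$ has index at most $k+1\le j+k$. Its corruption probability is therefore at least $\bar q_{j+k}$. This gives $\mathbb P(T^{(j)}\ge t)\ge\bar u_j(t)$ for $t\le n$, and both sides vanish for $t>n$.

Since $f_j$ is non-increasing, $\mathbb Ef_j(T^{(j)})\le\mathbb Ef_j(\bar T_j)$. Apply (3) to the barred list, where the bracket is non-negative, and use $f_j(t)\le\mathbf 1\{t<a\}$. We obtain

$$\mathbb P\big(s_j>\hat Q^{(j)}\big)\le\sum_{t\ge0}\bar\pi_j\bar u_j(t)f_j(t)+\sum_{t=0}^{a-1}\big[\bar u_{j-1}(t+1)-\bar u_j(t+1)\big]. \tag{7}$$

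**Step 3: summing over the test position.** Summed over $j$, the last term of (7) telescopes to

$$\sum_{t=0}^{a-1}\bar u_0(t+1)\le\sum_{t=0}^{a-1}u_0(t+1)=\mathbb E\min(T_0,a).$$

For the first term, we use $\bar\pi_j\le\Lambda\pi_j+(\bar\pi_j-\Lambda\pi_j)_+$, together with $\bar u_j\le u_j$ and $\sum_t\bar u_j(t)\le1/\bar\pi_j$. Positions with $\bar\pi_j=0$ contribute nothing. By Lemma 1 with $x=\ell$, the sum over $j$ of the first term is at most

$$\Lambda\,\mathbb E(a-T_0)_++\sum_{j=1}^N\big(1-\Lambda\pi_j/\bar\pi_j\big)_+ .$$

Finally, $(a-T_0)_++\min(T_0,a)=a$ and $\Lambda\ge1$. Hence

$$\sum_{j=1}^N\mathbb P\big(s_j>\hat Q^{(j)}\big)\le\Lambda a+\sum_{j=1}^N\big(1-\Lambda\pi_j/\bar\pi_j\big)_+ .$$

Divide by $N$ as in (4), and average over the sorted list. ∎

### A.4 Lemma about the uncorrected hot deck

Return to a general list of length $m$ with an order $\prec$. Let $H_j$ count the positions $k\ne j$ whose donor, in the list with $j$ deleted, is $\prec j$. For integers $x$, define

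$$\Phi(x)=\sum_{j=1}^m\mathbb P(H_j<x),\qquad c(x)=\min(x_+,m),\qquad B=\sum_{j=1}^m\sum_{t\ge1}\big(u_j(t)-u_{j-1}(t)\big)_+ .$$

Note that $B=0$ when the $\pi_j$ are non-decreasing.

**Lemma 2.** *Let $\Gamma$ be a non-negative integer random variable with finite mean $\gamma$ that stochastically dominates each of $T_0,\dots,T_m$. Then $|\Phi(x)-c(x)|\le10\gamma+2B$ for every integer $x$.*

*Proof.* Take $\Gamma$ independent of $R$, and set $\eta=\gamma+B$. Restoring $j$ as a clean position can change a donor only to $j$. As in Step 1 above, this gives $H_j\le K_j-1$.

For $0\le x\le m$, stochastic domination, (3) and Lemma 1 give

$$\begin{aligned}
\sum_j\mathbb P(H_j\ge x+\Gamma)&\le\sum_j\sum_{t\geq 0}\mathbb P(T_j=t)\,\mathbb P(K_j>x+t)\\
&\le m-x+\sum_j\sum_{t\ge1}\big(u_{j-1}(t)-u_j(t)\big)_+\\
&=m-x+\mathbb ET_0+B\ \le\ m-x+\eta .
\end{aligned}$$

The equality uses $v_+=v+(-v)_+$ and telescoping in $j$.

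The same bound holds for the reversed order, under which $H_j$ becomes $m-1-H_j$. Since $\Phi$ is non-decreasing with values in $[0,m]$, the two bounds imply, for all integers $x$,

$$\mathbb E\Phi(x+\Gamma)\ge c(x)-\eta,\qquad\mathbb E\Phi(x-\Gamma)\le c(x)+\eta . \tag{8}$$

It remains to remove the smoothing by $\Gamma$. Let $\Delta=\sup_x|\Phi(x)-c(x)|$, which is at most $m$. Put $b=\lfloor4\gamma\rfloor$ and $\rho=\mathbb P(\Gamma>b)$. Markov's inequality gives $\rho\le1/4$.

Apply the second inequality of (8) at $x+b$, and split according to whether $\Gamma\le b$. Since $c$ is 1-Lipschitz,

$$c(x)+b+\eta\ge\mathbb E\Phi(x+b-\Gamma)\ge(1-\rho)\Phi(x)+\rho\big(c(x)-\Delta\big)-\mathbb E(\Gamma-b)_+ .$$

Similarly, the first inequality of (8) at $x-b$ gives

$$c(x)-b-\eta\le(1-\rho)\Phi(x)+\rho\big(c(x)+\Delta\big)+\mathbb E(\Gamma-b)_+ .$$

Together, these give $(1-\rho)\Delta\le b+\eta+\mathbb E(\Gamma-b)_++\rho\Delta$. Since $\mathbb E(\Gamma-b)_+\le\gamma-b\rho$, we conclude that

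$$\Delta\le\frac{4\gamma(1-\rho)+2\gamma+B}{1-2\rho}\le10\gamma+2B.\qquad∎$$

### A.5 Proof of Theorem 2 and Theorem 4(b)

Use the list of length $N$ and the order of Appendix A.3. Let $\Gamma$, $\gamma$ and $B$ be as in Lemma 2 for this list.

Condition on $L=T_0+1$, the first clean position. The positions after $L$ form a list of length $(N-L)_+$ whose indicators are still independent. The variable $\Gamma$ dominates its runs, and its value of $B$ is no larger than that of the full list. Let $H_j$ and $\Phi$ refer to this sublist.

For $j>L$, the algorithm run without $j$ has $T=L-1$ and discards position $L$. Since the scores are distinct, it covers $s_j$ exactly when $H_j<\ell+L-1$. Therefore

$$\Phi(\ell+L-1)\le\sum_{j=1}^N\mathbb P\big(s_j\le\hat Q^{(j)}\mid L\big)\le L+\Phi(\ell+L-1).$$

For the sublist, $\ell-L\le c(\ell+L-1)\le\ell+L-1$. Also, $\mathbb EL\le1+\gamma$ and $0\le\ell-(1-\alpha)N<1$. Lemma 2 now yields

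$$\Big|\sum_{j=1}^N\mathbb P\big(s_j\le\hat Q^{(j)}\big)-(1-\alpha)N\Big|\le12(1+\gamma)+2B. \tag{9}$$

**Theorem 2.** Under (A2), the $\pi_j$ are non-decreasing. So $B=0$, and we may give $\Gamma$ the law of $T_0$. Fix $p\in(0,1]$ and let $\nu=\#\{j:\pi_j<p\}$. These positions come first in the list, so

$$T_0+1\text{ is stochastically dominated by }\nu+G, \tag{10}$$

where $G$ is geometric on $\{1,2,\dots\}$ with mean $1/p$. Hence $1+\gamma\le\nu+1/p$. Averaging over the list gives $\mathbb E\nu=N\,\mathbb P(\pi<p)$. Divide (9) by $N$ and take the infimum over $p$.

**Theorem 4(b).** Take $\mathbb P(\Gamma\ge t)=(1-p)^t$, so that $1+\gamma=1/p$. Let $h_j$ be the value of $h(g(\cdot))$ at position $j$, and set $e_j=\pi_j-h_j$. From the definition of $u_j$,

$$B=\sum_{j<i\le N}(\pi_j-\pi_i)_+\,q_{j+1}\cdots q_{i-1}\le\sum_{j<i\le N}\big[(e_j)_++(-e_i)_++(h_j-h_i)_+\big](1-p)^{i-j-1}.$$

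The list is sorted by decreasing $g$, so $\sum_j(h_j-h_{j+t})_+\le tV(h)$. Summing the geometric series gives

$$B\le\frac1p\sum_j|e_j|+\frac{V(h)}{p^2}.$$

Substitute this in (9), divide by $N$, and average over the list. ∎

### A.6 Proof of Theorem 3

Write $r=r_n$ and $p=1/(nr)$, so that $r=\mathbb E\min(1,p/\pi)$. Then $\mathbb P(\pi<p)\le r$. Since $\pi\le1$, we also have $r\ge\min(1,p)$. This gives $r\ge n^{-1/2}$ and $p\le1$.

**Part (a).** Applying $F$ to the scores, we may assume they are uniform on $[0,1]$. Here we use the sorted list $\mathcal L$ of the $n$ calibration samples only, so $T=T_0$.

The count $\nu=\#\{j:\pi_j<p\}$ is binomial with mean at most $nr$. Since $nr\ge1$, we have $\mathbb E\nu^2\le2n^2r^2$. Also, $\mathbb EG^2\le2/p^2=2n^2r^2$. By monotonicity, (10) holds for every $T_j$. Conditioning on the first clean position $L$ shows that it also holds for $T_L$, which we set to $0$ if no position is clean. Thus

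$$\|T_0+1\|_2\le2\sqrt2\,nr,\qquad\|T_L+1\|_2\le2\sqrt2\,nr. \tag{11}$$

Fix $v\in[0,1]$, and let $b_j=\mathbf 1\{s_j\le v\}$ and $b_0=0$. Let $I_k$ be the value of $b$ at the donor of $k$, before any score is discarded.

*Bias.* We have

$$\mathbb E\Big[\sum_kI_k\,\Big|\,\mathcal L\Big]=\sum_jb_j\,\pi_j\sum_{t\geq0}u_j(t).$$

The coefficients $\pi_j\sum_tu_j(t)$ are at most $1$, and they sum to $n-\mathbb E[T_0\mid\mathcal L]$. Hence

$$0\le\sum_jb_j-\mathbb E\Big[\sum_kI_k\,\Big|\,\mathcal L\Big]\le\mathbb E[T_0\mid\mathcal L]. \tag{12}$$

*Variance.* If $R_{k+1},\dots,R_{k+t}$ all vanish, then $I_{k+t}=I_k$. Otherwise $I_{k+t}$ is determined by these indicators. So the conditional covariance of $I_k$ and $I_{k+t}$ equals $u_k(t)\operatorname{Var}(I_k\mid\mathcal L)$, which is at most $u_k(t)/4$.

The sum $\sum_{t\geq 0}u_k(t)$ is at most $\nu+1/p$ for $k\le\nu$, and at most $1/\pi_k$ for $k>\nu$. Therefore

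$$\operatorname{Var}\Big(\sum_kI_k\,\Big|\,\mathcal L\Big)\le\frac12\sum_k\sum_{t\geq 0}u_k(t)\le\frac12\Big(\nu^2+\frac1p\sum_k\min(1,p/\pi_k)\Big). \tag{13}$$

The right side has expectation at most $\tfrac32n^2r^2$.

*Combining the bounds.* Define

$$W_v=\frac1n\#\{k:\tilde S_k\le v\}-v-\Big(\frac{\ell+T}n-(1-\alpha)\Big).$$

By the triangle inequality, $\|W_v\|_2$ is at most the sum of five terms:

- Discarding the first clean score changes at most $T_L+1$ entries. By (11), this contributes $2\sqrt2\,r$.
- By (13), the conditional fluctuation of $n^{-1}\sum_kI_k$ contributes $\sqrt{3/2}\,r$.
- By (11) and (12), its conditional bias contributes $2\sqrt2\,r$.
- The sampling error $n^{-1}\sum_jb_j-v$ contributes $1/(2\sqrt n)\le r/2$.
- The last parenthesis in $W_v$ lies in $[0,(T+2)/n]$ and contributes $(2\sqrt2+1)r$.

Hence $\|W_v\|_2\le12r$.

Now, $\hat Q\le v$ holds exactly when $W_v\ge1-\alpha-v$. Apply Markov's inequality to $W_v^2$ at $v=1-\alpha\pm\delta$. If one of these values lies outside $[0,1]$, the corresponding tail event is empty. We obtain

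$$\mathbb P\big(|F(\hat Q)-(1-\alpha)|>\delta\big)\le\min\{1,\ 288\,r^2/\delta^2\}.$$

Integrating over $\delta>0$ gives the bound $24\sqrt2\,r\le34r$.

**Part (b).** Let $X$ be constant, and put $\sigma^2=\alpha(1-\alpha)$ and $\lambda(z)=\min(1,p/\pi(z))$. Let $\phi$ equal $\alpha$ on $[0,1-\alpha]$ and $-(1-\alpha)$ on $(1-\alpha,1]$. Then $\int\phi=0$ and $\int\phi^2=\sigma^2$.

Under $P_0$, the response given $Z$ is uniform on $[0,1]$. Under $P_1$, it has density $1+\lambda(Z)\phi$. In both cases, $M$ is drawn from $\pi(Z)$ independently of the response.

The chi-squared divergence between single observed samples is

$$\sigma^2\,\mathbb E[\pi\lambda^2]\le\sigma^2p\,\mathbb E\lambda=\sigma^2/n .$$

The Kullback–Leibler divergence between the two calibration sets is therefore at most $\sigma^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt8$.

Let $F_0,F_1$ be the two score distribution functions. On $[0,1]$, $F_0$ is the identity and $F_1$ is 2-Lipschitz, with $F_1(1-\alpha)=1-\alpha+r\sigma^2$. Thus every threshold $v$ satisfies

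$$|F_0(v)-(1-\alpha)|+|F_1(v)-(1-\alpha)|\ge r\sigma^2/2 .$$

Integrating against the common part of the two data distributions shows that the two risks sum to at least $(1-1/\sqrt8)\,r\sigma^2/2$. The larger risk is therefore at least $r\sigma^2/7$. ∎

### A.7 Proof of Proposition 1

Take $\pi\equiv1/2$. Let $\mathbb P(\Gamma=t)=2^{-t-1}$ for $t\ge0$, so that $\mathbb E\Gamma=1$ and $\delta=1-\mathbb E\psi(\Gamma)>0$. Fix positive integers $a,b,m$, take $N$ large, and set $\alpha=a/N$.

Let the data be a uniformly random permutation of a fixed list with distinct risk indices and distinct scores. Place the $2b$ largest scores in the first $b$ and last $b$ positions, which we call the *end blocks*. Place the next $m$ largest scores, in decreasing order, at the positions $j_i=\lfloor iN/(m+1)\rfloor$ for $1\le i\le m$.

In the list with $j$ deleted, let $U_j$ be $\psi(T)$ plus the number of imputed scores exceeding $s_j$. Position $j$ is missed exactly when $U_j<a$. By (4), it suffices to show that $\sum_j\mathbb P(U_j<a)>a$.

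*End blocks.* If $j$ lies in an end block, $U_j$ is at most $2b+1$ plus four run lengths, each of mean at most $1$. These are the leading run, counted twice, the run after the first clean sample, and the run after the first block. Hence $\mathbb P(U_j<a)\ge1-(2b+5)/a$.

*Interior positions.* With probability tending to one as $N\to\infty$, every run that affects $U_{j_i}$ is shorter than $\sqrt N$. The contributions from the two ends and from $j_1,\dots,j_{i-1}$ then depend on disjoint sets of indicators. So $U_{j_i}$ converges in law to a sum of independent variables

$$W+\xi_1+\dots+\xi_{i-1}.$$

Each $\xi_k$ equals $0$ with probability $1/2$ and otherwise has the law of $1+\Gamma$, so $\mathbb E\xi_k=1$. The variable $W$ is the sum of three terms:

- The shift $\psi(T)$, with mean $1-\delta$.
- The number of positions imputed by $+\infty$ or from the first block. This is $b+T_b$, plus $1+T_L$ if the first block has no clean sample, where $L$ is the first clean position. Its mean is $b+1+2\cdot2^{-b}$.
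- The number of positions imputed from the last block. This has the law of $b-\min(\Gamma,b)$, with mean $b-1+2^{-b}$.

Thus $\mathbb EW=2b+1-\delta+3\cdot2^{-b}$.

When the partial sums of the $\xi_k$ first reach an integer $y\ge1$, the overshoot has the law of $\Gamma$, by memorylessness. Wald's identity then gives $\sum_{i\ge1}\mathbb P(\xi_1+\dots+\xi_{i-1}<y)=y+1$. Consequently,

$$\lim_{m\to\infty}\lim_{N\to\infty}\sum_{i=1}^m\mathbb P(U_{j_i}<a)=\mathbb E\big[(a+1-W)\mathbf 1\{W<a\}\big]\ge a+1-\mathbb EW-\mathbb P(W=a).$$

Adding the $2b$ end-block positions, the expected number of misses is, in the limit, at least

$$a+\delta-3\cdot2^{-b}-\frac{2b(2b+5)}a-\mathbb P(W=a).$$

This exceeds $a$ if we first choose $b$ large and then choose $a$ large. Taking $m$ and then $N$ large completes the proof. ∎
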